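# Implication Polytopes with Multiple Implying Sets: The Growth of Facet Coefficients Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Burlacu, Gemander and Kuen described the convex hull of a chain of bipartite implications and proposed extending their theory to more than two implying sets. We study the extension that arises from their own chains. Each step has one binary decision, the last implied choice is restricted to a given set, and all implied variables are projected out. Optimizing over the resulting 0/1 polytope is a shortest path problem.

We prove that no algorithm can tell whether these polytopes have a simple linear description. For the chains that repeat one given relation matrix, it is undecidable whether the coefficients needed in a description grow polynomially or exponentially with the length. The same holds for the rank of the block inequalities. For the chains composed of two given matrices, it is undecidable whether all facets have coefficients in $\{0,\pm1\}$ or exponentially large coefficients occur. For two matrices, it is also undecidable whether all polytopes are simplices or some have exponentially many facets. In every case the size of the matrices is part of the input.

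**Keywords:** Bipartite Implication Polytope, Convex Hull, Facets, Dynamic Programming, Regular Languages, Undecidability

**MSC Codes:** 90C57, 90C09, 90C39, 52B12, 68Q45, 03D35

## 1 Introduction

The bipartite implication polytope

$$BIP(M)=\operatorname{conv}\{(e_i,e_j,e_{M_{ij}}) : i\in[\alpha],\ j\in[\beta]\}$$

of [6] models two choices that together force a third. Its facets are bounds and so-called $n$-block inequalities. In a chain, the implied choice of one step becomes an implying choice of the next, and the descriptions of the single steps combine to a description of the whole chain [6, Corollary 12].

A chain of length $T$ is also a single implication with $T$ implying sets, since the decisions $x_1,\dots,x_T$ determine the final outcome. We consider the convex hull of the decision vectors whose outcome is admissible. For instance, if the matrix is the table of addition modulo two, this hull is the parity polytope, which is described by inequalities with coefficients in $\{0,\pm1\}$ for every $T$ [11]. One would like to read off from the matrices whether a description of comparable simplicity exists. We show that this is impossible.

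**Potential Applications** A chain over one matrix is a finite automaton, so its polytopes are the convex hulls of the words of length $T$ in a regular language. A chain over several matrices is a decision diagram of bounded width. Such models express, for example, the minimum up- and down-time constraints whose convex hull was determined in [15]. Our results limit what any procedure for deriving cuts from such a model can certify about all horizons at once.

**Related Literature** With the implied variables retained, these polytopes are well understood. Dynamic programs yield extended formulations [16]. These have linear size for regular languages [9] and for problems definable in monadic second-order logic on graphs of bounded treewidth [14]. Those results do not address the facets of the projection. Finkel and Leroux [8] compute the convex hull of a regular set of integer vectors, but their automata read digits and the dimension is fixed.

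General 0/1 polytopes may need very large coefficients [1]. Karp and Papadimitriou [13] showed that NP-hard problems have no tractable linear descriptions unless NP = coNP. The obstruction found here is unconditional and concerns problems solvable in linear time. It is related in spirit to the undecidability of the boundedness of matrix products [4]. We know of no earlier undecidability result for the growth of the facets of such 0/1 polytopes.

Our reductions start from a theorem of Conway [7]. We also use Balas' description of a convex hull of a union [3] and the removal of non-adjacent vertices from a cube (see [2, 11]). Two further ideas are borrowed: reflections as in [12], and the correspondence between facets of edge polytopes and node potentials (see [10]).

**Contribution** We prove that the following three problems are undecidable, even under the promise that one of the two stated alternatives holds.

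1. Given one matrix, do its chains have descriptions with integer coefficients of size at most $64T^2$, or do they need coefficients $2^{\Omega(T)}$ (Theorem 6)?
2. Given two matrices, do all facets of all their chains have coefficients in $\{0,\pm1\}$, or do some chains need coefficients $2^{\Omega(T)}$ (Theorem 11)?
3. Given two matrices, do all their chains yield simplices, or do some yield $2^{\Omega(T)}$ facets (Theorem 12)?

Producing a complicated facet from a halting computation is the easier half of each proof. The main work is to control every facet of every instance when no halting computation exists. For one matrix, we also show that the coefficients can have the intermediate growth $2^{\Theta(\sqrt T)}$.

**Structure of the Paper** Section 2 contains the definitions, and Section 3 turns an iteration into a list of counting tests. Section 4 associates a polytope with such a list and estimates its coefficients. Section 5 merges all these polytopes into the chain of a single matrix. Section 6 treats chains over two matrices.

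## 2 Problem Definition

A *relation matrix* here has rows $0,1$, columns $[\beta]$ and entries in $[\beta]$. Given matrices $M^1,\dots,M^T$ and decisions $x\in\{0,1\}^T$, set $y_0:=1$ and $y_t:=M^t_{x_t,y_{t-1}}$. For a set $F\subseteq[\beta]$ of admissible outcomes, let

$$Q(M^1,\dots,M^T;F):=\operatorname{conv}\{x\in\{0,1\}^T: y_T\in F\}.$$

This is the projection to $x$ of a face of the chained polytope in [6, Section 5]. If all matrices equal $M$, we write $Q_T(M,F)$.

The *height* $H(P)$ of a non-empty 0/1 polytope $P\subseteq\mathbb R^T$ is the least integer $H\ge1$ such that $P=\{x:Ax\le b\}$ for some $b$ and some integer matrix $A$ with entries in $[-H,H]$. Fixing coordinates to 0 or 1 does not increase the height.

By means of the multiple-choice equations, an $n$-block inequality of [6] can be written as a covering inequality with right-hand side $n$. In our setting, this form reads

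$$\sum_{t\in[T]}\big(a_tx_t+a'_t(1-x_t)\big)\ge n,\qquad a_t,a'_t\in\{0,\dots,n\}.$$

The *rank* of $P$ is the least $m\ge1$ such that the bounds and the valid inequalities of this form with $n\le m$ describe $P$.

**Observation 1.** We have $H(P)\le\operatorname{rank}(P)\le T\cdot H(P)$.

*Proof.* The first inequality follows from $|a_t-a'_t|\le n$. For the second, tighten each inequality of a description until it supports $P$, and put it into covering form by complementing variables. Its right-hand side is then an integer $n\le T\cdot H(P)$. Capping the coefficients at $n$ preserves validity and does not weaken the inequality on the cube. □

Let $K$ be fixed. A family of sets $V_w\subseteq\{0,1\}^{[|w|]\times[K]}$, indexed by the words $w\in\{0,1\}^*$, is *regular* if a finite automaton decides whether $x\in V_w$ while reading each letter of $w$ together with its $K$ bits of $x$. By Büchi's theorem [5], such an automaton can be computed from any formula of monadic second-order logic (MSO) on words that expresses $x\in V_w$. Conversely to the interpretation above, every deterministic automaton over $\{0,1\}$ is a pair $(M,F)$.

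## 3 Test Lists

A *Conway function* has the form $g(n)=\rho_{n\bmod p}\cdot n$, where $\rho_0,\dots,\rho_{p-1}$ are non-negative rationals for which $g$ is integer-valued. In particular, each $p\rho_i$ is an integer.

**Theorem 1** ([7])**.** *Given a Conway function $g$ and an integer $n_0\ge2$, it is undecidable whether the sequence $n_0,g(n_0),g(g(n_0)),\dots$ contains $1$.*

If it does, we say that $(g,n_0)$ *halts*. Define $\varphi(1):=n_0$ and $\varphi(n):=g(n)$ for $n\neq1$.

A *stretch* is a word over $\{+,-\}$. It is *balanced* if both letters occur equally often. Write a word $w\in\{0,1\}^*$ as $1^{n_1}0\,1^{n_2}0\cdots0\,1^{n_{r+1}}$ with all $n_j\ge0$. Its *test list* consists of the stretches

$$u_j:=+^{\,p\varphi(n_j)}\;-^{\,p\,n_{j+1}},\qquad j\in[r].$$

Thus $u_j$ is balanced exactly when $n_{j+1}=\varphi(n_j)$.

Between $u_{j-1}$ and $u_j$ lies a *joint*, which is *marked* if $n_j=1$. A *module* consists of the stretches between two consecutive marked joints. It is *balanced* if all its stretches are. Let $\lambda(w)$ be the largest number of marked joints between the stretches of a segment $u_i,\dots,u_j$ of balanced stretches, or 0 if there is no such segment. Let

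$$\Lambda(L):=\max_{|w|=L}\lambda(w).$$

**Lemma 2.** *If $(g,n_0)$ does not halt, then no word has a balanced module, and $\Lambda(L)\le1$ for all $L$. If it halts, then for all large $L$ some word of length $L$ has $\Omega(L)$ modules, all of them balanced, and $\Lambda(L)=\Omega(L)$.*

*Proof.* A balanced module records an orbit $1,n_0,g(n_0),\dots,1$ of $\varphi$. Two marked joints inside a balanced segment enclose such a module. This proves the first claim.

In the halting case, the orbit of 1 under $\varphi$ is periodic. Encode it as an infinite word and take the prefix of length $L$. Only the last stretch can be unbalanced, and it belongs to no module. □

Our constructions use a bounded number of coordinates for each letter and each stretch. We place them along $w$ as follows. Each 1 in the $j$-th block carries $p\varphi(n_j)/n_j$ plus signs of $u_j$ and $p$ minus signs of $u_{j-1}$, whenever these stretches exist. The $j$-th 0 carries the remaining coordinates of $u_j$.

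The number $p\varphi(n_j)/n_j$ depends only on $n_j\bmod p$ and on whether $n_j=1$. Hence the order of the letters, their division into stretches and the marks are MSO-definable in $w$. Each set $V_w$ below is specified in terms of these data by an MSO formula. The resulting families are therefore regular, with automata computable from $(g,n_0)$.

## 4 Facets

We now build a 0/1 polytope whose height measures $\lambda(w)$.

### 4.1 The Polytope of a Test List

For each stretch $u$, take a path $p_0,\dots,p_m$ with $m=6|u|+6$. Its edges have the following weights, in order:

- first $1,1$;
- then $1,1,0,1,0,1$ for each letter $+$ and $1,0,1,0,1,1$ for each letter $-$ of $u$;
- finally $1,1,1,1$.

The nodes of these paths are the coordinates. The edges of weight 0 are pairwise disjoint, and we call them *pairs*. Let $\mathcal E$ consist of the following sets:

- the empty set and all edges of weight 1;
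- the singletons $\{p_0\},\{p_1\},\{p_{m-4}\},\{p_{m-3}\}$ of each path;
- $\{p_m,p'_0\}$ for each unmarked joint and $\{p_{m-2},p_m,p'_0\}$ for each marked joint, where $p$ is the path before the joint and $p'$ the path after it.

No member of $\mathcal E$ contains a pair. Let $V_w\subseteq\{0,1\}^N$, $N=K|w|$, consist of the incidence vectors of all unions of one set $E\in\mathcal E$ with any number of pairs disjoint from $E$. Coordinates that are not nodes are zero.

For $c\in\mathbb R^N$, write $c(E):=\sum_{i\in E}c_i$, and let

$$h_w(c):=\max_{x\in V_w}c^\top x,\qquad h_\square(c):=\max_{x\in[0,1]^N}c^\top x.$$

Call $c$ *reduced* if its sum over every pair is at most 0. For such $c$ we have $h_w(c)=\max_{E\in\mathcal E}c(E)$.

With $s:=h_w(c)$, a set $E\in\mathcal E$ is *tight* if $c(E)=s$, and a pair is *tight* if its sum is 0. Along two consecutive tight edges of weights $\sigma,\sigma'$, the value of $c$ changes by $(\sigma'-\sigma)s$. So if all edges from $p_0$ to $p_{m-4}$ are tight, then

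$$c(p_{m-4})-c(p_0)=2s\,\Delta(u),\tag{1}$$

where $\Delta(u)$ is the number of plus signs minus the number of minus signs in $u$.

### 4.2 Bounding the Coefficients

**Lemma 3.** *We have $H(\operatorname{conv}V_w)\ge2^{\lambda(w)}$.*

*Proof.* Let $\lambda:=\lambda(w)\ge1$. Choose a balanced segment with $\lambda$ marked joints whose last joint is marked. Define $c$ on its paths by requiring $c(p_0)=0$ on the last path, and by imposing the tightness equations with $s=1$ on all edges and inner joints of the segment. Set $c:=0$ elsewhere.

By (1), each path of the segment has a value $\eta$ with

$$c(p_0)=c(p_{m-4})=c(p_{m-2})=c(p_m)=\eta,\qquad c(p_1)=c(p_{m-3})=1-\eta.$$

If the next path has value $\eta'$, then $\eta=1-\eta'$ at an unmarked joint and $\eta=(1-\eta')/2$ at a marked one. So $c$ is uniquely determined, all values $\eta$ lie in $[0,1]$, and the value of the first path has denominator $2^\lambda$. It follows that $c$ is reduced and $h_w(c)=1$.

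The face defined by $c^\top x=1$ does not contain $0\in V_w$. Every description with integer coefficients therefore contains an inequality $\tilde c^\top x\le\delta$ with $\delta>0$ that is tight on this face.

The face contains the incidence vectors of all tight sets, among them the singleton $\{p_1\}$ of the last path. It also contains the union of this singleton with any pair. Thus $\tilde c/\delta$ satisfies the equations that determine $c$ on the segment. Consequently, $\delta=\tilde c(p_1)$ is an entry of $\tilde c$ and a multiple of $2^\lambda$. □

For the upper bound, Section 5 requires us to control $\operatorname{conv}V_w$ and the cube simultaneously.

**Lemma 4.** *There is a finite set $\mathcal N_w\subseteq\mathbb Z^N$ of vectors with $\|c\|_\infty\le N\cdot4^{\lambda(w)+2}$ such that, for every $\theta\in[0,1]$,*

$$(1-\theta)\operatorname{conv}V_w+\theta[0,1]^N=\{x: c^\top x\le(1-\theta)h_w(c)+\theta h_\square(c)\ \ \forall c\in\mathcal N_w\}.$$

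*Proof.* It suffices to cover $\mathbb R^N$ by finitely many cones on which $h_w$ and $h_\square$ are linear and which are generated by integer vectors of the stated size.

For a pair $\{i,j\}$, the reflection $(x_i,x_j)\mapsto(1-x_j,1-x_i)$ preserves $V_w$ and the cube. It acts on normal vectors by $(c_i,c_j)\mapsto(-c_j,-c_i)$. We therefore only need to cover the reduced vectors.

Fix weak signs for all entries of $c$ and a set $E\in\mathcal E$ that maximizes $c(E)$. The reduced vectors with these properties form a pointed cone on which both functions are linear. Let $c$ generate an extreme ray, and let $s:=h_w(c)\ge0$. Up to scaling, $(c,s)$ is the only solution of the system formed by the equations of the tight sets, those of the tight pairs, and $c_i=0$ for the zero entries of $c$.

We first simplify this system. If the set of a marked joint and both edges between $p_{m-2}$ and $p_m$ are tight, replace the equation of the joint by

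$$2c(p_m)+c(p'_0)=s.$$

The new system is equivalent to the old one, and the incidence graph between its equations and the variables $c_i$ is a forest. A forest has at most one perfect matching. Hence every non-zero minor of the coefficient matrix of $c$ equals $\pm2^j$, where $j$ is at most the number of marked joints among its rows.

*Case 1: $s>0$.* Scale to $s=1$. Suppose that all edges from $p_0$ to $p_{m-3}$ of some path are tight. The singletons give $c(p_0),c(p_1)\le1$, and these two numbers sum to 1. Thus $c(p_0)\in[0,1]$. Likewise, $c(p_{m-4})\in[0,1]$. By (1), the stretch is balanced.

Now consider a component of the forest. Every path between its first and its last joint equation has all these edges tight, since they connect the two joints. These stretches are therefore balanced, and the component contains at most $\lambda(w)+2$ marked joints.

The coefficient matrix has full column rank, and the right-hand sides are 0 or 1. Cramer's rule, applied to each component, shows that $2^{\lambda(w)+2}c$ is integral and that $\|c\|_\infty\le N\cdot2^{\lambda(w)+2}$.

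*Case 2: $s=0$.* Delete the variables with $c_i=0$. The remaining homogeneous system has a one-dimensional solution space with full support, so its variables lie in one component. On every path we have $c(p_0),c(p_1)\le0$. If the edge $p_0p_1$ is tight, both its ends have thus been deleted. The component therefore meets at most one joint equation, and all its minors are at most 2 in absolute value. By Cramer's rule, the ray has an integer generator with entries in $[-2,2]$. □

## 5 Chains over One Relation Matrix

So far, $w$ has been an external parameter. A chain over a single matrix has to read $w$ from its own decisions, and its convex hull then mixes different words. We prevent this from creating uncontrolled facets by surrounding each word with feasible points.

For $v\in\{0,1\}^k$, the function $\operatorname{dist}_v(z):=\sum_i|z_i-v_i|$ is affine on $[0,1]^k$.

**Lemma 5.** *Assign to each $w\in\{0,1\}^L$ a code word $\hat w\in\{0,1\}^k$, so that different words have code words at Hamming distance at least two. Let $S$ consist of all $(z,x)\in\{0,1\}^{k+N}$ except those with $z=\hat w$ and $x\notin V_w$ for some $w$. Then $\operatorname{conv}S$ is described by the bounds and*

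$$c^\top x\le h_w(c)+\big(h_\square(c)-h_w(c)\big)\operatorname{dist}_{\hat w}(z)\qquad\forall w,\ \forall c\in\mathcal N_w.\tag{2}$$

*Proof.* Validity is clear for $z=\hat w$. For every other binary $z$, the right-hand side is at least $h_\square(c)$. Conversely, let $(z,x)$ satisfy the bounds and (2).

Suppose that $\theta:=\operatorname{dist}_{\hat w}(z)<1$ for some $w$. By Lemma 4, we can write $x=(1-\theta)x'+\theta x''$ with $x'\in\operatorname{conv}V_w$ and $x''\in[0,1]^N$. Let $\hat w^{(i)}$ be $\hat w$ with its $i$-th bit flipped. This is not a code word. Hence

$$(z,x)=(1-\theta)(\hat w,x')+\sum_i|z_i-\hat w_i|\,(\hat w^{(i)},x'')\in\operatorname{conv}S.$$

Otherwise, $\operatorname{dist}_{\hat w}(z)\ge1$ for all $w$. Add these inequalities to the cube $[0,1]^k$ one at a time. At each stage, the new inequality cuts off only the vertex $\hat w$. All cube neighbors of $\hat w$ are still present, so the edges at $\hat w$ are the cube edges, and their other ends lie on the cutting hyperplane. No new vertex arises. Thus $z$ is a convex combination of binary vectors that are not code words, and again $(z,x)\in\operatorname{conv}S$. □

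**Theorem 6.** *From $(g,n_0)$ one can compute a relation matrix $M$ and a set $F$ with the following properties.*

1. *If $(g,n_0)$ does not halt, then $Q_T(M,F)$ has height at most $64T^2$ and rank at most $64T^3$ for all $T\ge1$.*
2. *If $(g,n_0)$ halts, then there is an $\varepsilon>0$ such that height and rank of $Q_T(M,F)$ are at least $2^{\varepsilon T}$ for all large $T$.*

*Hence it is undecidable, given $M$ and $F$, whether the height of $Q_T(M,F)$ is bounded by a polynomial in $T$. The same is true for the rank.*

*Proof.* Divide the $T$ decisions into $L:=\lfloor T/(K+2)\rfloor$ blocks and a remainder, which we leave unconstrained. Each block has two code bits followed by $K$ data bits. Encode the letters 0 and 1 by $01$ and $10$.

Reject a decision vector exactly when its code bits encode a word $w$ and its data bits are not in $V_w$. Since the family $(V_w)$ is regular, a finite automaton performs this test. This gives $M$ and $F$.

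If $L=0$, the polytope is a cube. Otherwise it is the product of a cube with the polytope of Lemma 5. In (2), the number $h_\square(c)-h_w(c)$ is an integer between 0 and $\|c\|_1$. Fixing the code bits and the remainder recovers each $\operatorname{conv}V_w$. Lemmas 3 and 4 now give

$$2^{\Lambda(L)}\le H(Q_T(M,F))\le T^2\,4^{\Lambda(L)+2}.\tag{3}$$

The claims follow from Lemma 2, Observation 1 and Theorem 1. □

In particular, no computable amount of experimentation with short chains settles the behavior of long ones.

**Corollary 7.** *There is no computable function $f$ with the following property: if $M$ has $\beta$ columns and $H(Q_T(M,F))\le64T^2$ for all $T\le f(\beta)$, then $H(Q_T(M,F))$ is polynomially bounded.*

*Proof.* The height of a single polytope is computable. Checking all $T\le f(\beta)$ would distinguish the two cases of Theorem 6. □

Polynomial and exponential growth are not the only possibilities.

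**Corollary 8.** *For some $M$ and $F$, height and rank of $Q_T(M,F)$ are $2^{\Theta(\sqrt T)}$.*

*Proof.* Use the stretches $u_j:=+^{\,n_j+1}-^{\,n_{j+1}}$ and mark every joint. The family $(V_w)$ is again regular. Lemmas 3 to 5 do not depend on how the test list was obtained, so (3) still holds. A balanced segment now corresponds to blocks of lengths $n,n+1,n+2,\dots$, which gives $\Lambda(L)=\Theta(\sqrt L)$. □

## 6 Chains over Two Relation Matrices

With two matrices, the order in which they occur can supply the word $w$. We then no longer need Lemma 5, and we obtain sharper alternatives.

**Observation 2.** From a regular family $(V_w)$ one can compute two relation matrices and a set $F$ whose chains of length $T$ yield exactly the polytopes $\operatorname{conv}V_w$ with $|w|=\lfloor T/K\rfloor$, padded with $T\bmod K$ coordinates. These coordinates can be made free or zero, as desired.

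Indeed, divide the chain into blocks of $K$ steps and read one letter of $w$ from the first matrix of each block. The state stores the current block and the state of the automaton for $(V_w)$.

### 6.1 Bounded Coefficients

An *alternating vector* in $\mathbb R^n$ has the form $\pm(e_{i_1}-e_{i_2}+\dots+e_{i_k})$ with $k$ odd and $i_1<\dots<i_k$. The affine bijection

$$\Phi(\ell)_j:=\frac12\Big(1+\sum_{i\le j}\ell_i-\sum_{i>j}\ell_i\Big),\qquad j\in[n],$$

maps it to a 0/1 vector. For the plus sign, $\Phi(\ell)_j$ is the parity of the number of indices $i_1,\dots,i_k$ that are at most $j$. For the minus sign, it is the complement of this parity.

Let $\mathcal L$ be a set of alternating vectors that contains all $\pm e_i$. By polarity, the facets of the full-dimensional polytope $\operatorname{conv}\Phi(\mathcal L)$ correspond to the vertices $d$ of

$$D:=\{d\in\mathbb R^n:\ell^\top d\le1\ \ \forall\ell\in\mathcal L\}.$$

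With $d_{n+1}:=-d_1$, the facet belonging to $d$ is

$$\sum_{j=1}^n\frac{d_j-d_{j+1}}2\,x_j\le\frac{1+d_1}2.\tag{4}$$

Indeed, substitution shows that the slack of (4) at $\Phi(\ell)$ is $(1-\ell^\top d)/2$.

We define $\mathcal L_w$ by listing the constraints of the corresponding polytope $D_w$. For each module, concatenate its stretches, repeat every letter four times, and append one $+$. This yields signs $\omega_1,\dots,\omega_m$ with $m$ odd. The indices at which a stretch ends are called *checkpoints*. They are even.

The module has the variables $r_0,a_1,r_1,\dots,a_m,r_m$, in this order. The modules follow each other, and one extra variable follows the last module. We write $r'$ for the variable directly after $r_m$. Define linear forms $v_t,f_t$ by $f_0:=0$ and

$$f_t-f_{t-1}=(-1)^{t+1}a_t,\qquad v_t-f_t=(-1)^tr_t.$$

All variables lie in $[-1,1]$. In addition, each module has the constraints

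$$\omega_t(v_t-v_{t-1})\le1\qquad\text{for }t\in[m],\tag{5a}$$

$$|v_0-f_t|\le1\qquad\text{for every checkpoint }t,\tag{5b}$$

$$(v_0-f_0)+(v_m-f_m)+r'\le1.\tag{5c}$$

Up to sign, the left-hand sides are $r_{t-1}-a_t+r_t$, then $r_0-a_1+a_2-\dots+a_t$, and $r_0-r_m+r'$. All of them are alternating.

It helps to view the $v_t$ and $f_t$ as the nodes of a ladder. The bounds correspond to the rungs $v_tf_t$ and the rail $f_0,\dots,f_m$. The constraints (5a) correspond to the other rail, and (5b) to additional edges $v_0f_t$.

**Lemma 9.** *If no module of $w$ is balanced, then all vertices of $D_w$ lie in $\{\pm1\}^n$.*

*Proof.* Let $d$ be a vertex. For each module, let $G$ be the graph on its ladder nodes whose edges correspond to the bounds and the constraints (5a), (5b) that are tight at $d$.

*Step 1: Some edge $v_{t-1}v_t$ is missing from $G$.* Otherwise $v_t-v_0=\omega_1+\dots+\omega_t$ for all $t$. At a checkpoint this is a multiple of four, whereas $|v_t-v_0|\le|v_t-f_t|+|f_t-v_0|\le2$. So the sum vanishes at every checkpoint, and the module is balanced, a contradiction.

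*Step 2: There are no distinct components $A\ni v_0,v_m$ and $B\ni f_0,f_m$ of $G$.* Suppose there were. Follow a simple path from $v_m$ to $v_0$ and a simple path from $f_m$ to $f_0$. Assume that they have descended along their rails to $v_t$ and $f_t$, where $t\ge1$. The first path cannot move to $f_t\in B$, so it continues to $v_{t-1}$. The second cannot move to $v_t$ or $v_0$, which lie in $A$, so it continues to $f_{t-1}$. By induction the whole $v$-rail lies in $G$, contradicting Step 1.

*Step 3: The quotient of $\mathbb Z^n$ by the tight rows is torsion-free.* The variables of a module are the differences along a spanning tree of its ladder. Their integer combinations are thus the integer vectors on the nodes with sum zero. Dividing by the edges of $G$ leaves the lattice $\Gamma$ of integer vectors on the components of $G$ with sum zero. The rows (5c) involve only two elements of $\Gamma$, namely

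$$\iota=[v_0]-[f_0],\qquad o=[v_0]+[v_m]-[f_0]-[f_m],$$

where brackets denote the unit vector of a component.

The element $\iota$ is zero or primitive. So is $o$, because the only other possibility is the configuration excluded in Step 2. Dividing $\Gamma$ by $\iota$ merges the components of $v_0$ and $f_0$. In that quotient $o$ becomes $[v_m]-[f_m]$, which is again zero or primitive. If it is zero there, then $o\in\{0,\pm\iota\}$ in $\Gamma$. If it is primitive there, the non-zero elements among $\iota,o$ extend to a basis of $\Gamma$. In both cases, $\Gamma$ has a basis in which each of $\iota$ and $o$ is zero or, up to sign, a basis vector.

The extra variable contributes one more basis vector if its bounds are not tight. In these bases, the tight rows (5c) have entries in $\{0,\pm1\}$. Each has at most one entry in its own module and one in the next, so the incidence graph of rows and columns is a union of paths. The matrix is therefore totally unimodular, and the quotient is torsion-free.

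Since $d$ is a vertex, the quotient is also finite. Thus the tight rows generate $\mathbb Z^n$. Each tight row $\ell$ satisfies $\ell^\top(d+\mathbf 1)/2\in\{0,1\}$. Hence $(d+\mathbf 1)/2$ is integral. □

**Lemma 10.** *If $w$ has $k\ge1$ modules and all are balanced, then $H(\operatorname{conv}\Phi(\mathcal L_w))\ge2^k/n$.*

*Proof.* Let $\eta_{k+1}:=1$ and $\eta_j:=(1-\eta_{j+1})/2$ for $j\in[k]$. Give the extra variable the value 1. In module $j$, set $f_t-f_{t-1}=\omega_t$ and $v_t-f_t=\eta_j$ for all $t$. At a checkpoint, $v_0-f_t=\eta_j\in[0,1]$.

The resulting point $d$ lies in $D_w$. It is tight for all constraints (5a) and (5c), and for a bound on each $a_t$ and on the extra variable. These equations determine $d$, so it is a vertex.

Multiply (4) by some $\kappa>0$ so that its coefficient vector $c$ is integral. The facet contains a binary point, so all slacks at binary points are integers. The slack at $\Phi(-e_n)$ is $\kappa$. The slack at $\Phi(e_1)$ is $\kappa(1-\eta_1)/2$, and $(1-\eta_1)/2$ has denominator $2^k$. Therefore $2^k\le\kappa\le\|c\|_1$. □

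**Theorem 11.** *From $(g,n_0)$ one can compute two relation matrices and a set $F$ such that all their chains yield full-dimensional polytopes and the following holds.*

1. *If $(g,n_0)$ does not halt, then every facet of every such polytope has an inequality with coefficients in $\{0,\pm1\}$ and right-hand side 0 or 1.*
2. *If $(g,n_0)$ halts, then for all large $T$ some chain of length $T$ yields a polytope of height $2^{\Omega(T)}$.*

*Hence, for two given matrices and a given $F$, it is undecidable whether the height is always 1, and it is undecidable whether it is bounded.*

*Proof.* Let $V_w$ be $\Phi(\mathcal L_w)$ with all unused coordinates left free. If $w$ has no module, take all binary vectors. The order of the variables and the supports of the constraints are MSO-definable, so this family is regular. Apply Observation 2 with free padding. The claims follow from Lemma 2, Lemma 9 with (4), and Lemma 10. □

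### 6.2 The Number of Facets

**Theorem 12.** *From $(g,n_0)$ one can compute two relation matrices and a set $F$ with the following properties. If $(g,n_0)$ does not halt, all their chains yield simplices. If it halts, then for all large $T$ some chain of length $T$ yields a polytope with $2^{\Omega(T)}$ facets. Hence it is undecidable, for two given matrices and a given $F$, whether the number of facets is polynomially bounded.*

*Proof.* For a module with letters $1,\dots,m$, introduce points $q_1,\dots,q_{2m}$. Here $m\ge2$, because the first stretch of a module has $pn_0$ plus signs. Add two points $b,b'$ that belong to no module. We specify each coordinate by the set of points on which it equals 1:

- $\{q_i,q_{i+1}\}$ for each module and each $i<2m$;
- for each stretch of a module, the points $q_{2t}$ for its plus letters $t$ together with the points $q_{2t-1}$ for its minus letters $t$;
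- $\{b,b'\}$;
- $b$ together with the point $q_2$ of every module.

The last two coordinates are placed at the first position of $w$, and all unused coordinates are zero. For the empty word, take a single point. These sets $V_w$ form a regular family, and we apply Observation 2 with zero padding.

Consider a linear dependency among the points. The first type of coordinate forces the multiplier of $q_i$ in module $j$ to be $(-1)^i\tau_j$ for some $\tau_j$. The second type gives $\Delta(u)\tau_j=0$ for each stretch $u$ of that module. The multipliers of $b$ and $b'$ are $-\sum_j\tau_j$ and $\sum_j\tau_j$. So there is one free parameter for each balanced module, and every linear dependency is affine. If no module is balanced, the polytope is a simplex.

Suppose that $k\ge1$ modules are balanced. Select one even-indexed point from each of them. The function that equals 1 on $b$ and the selected points, and 0 on all other points, is orthogonal to every dependency. It is therefore the slack of a valid inequality. Any slack with support contained in this set is a multiple of it, so the inequality defines a facet. This gives at least $2^k$ distinct facets, and Lemma 2 completes the proof. □

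## 7 Conclusion

A chain of implications has a simple convex hull as long as its implied variables are kept. After a terminal condition is imposed and these variables are eliminated, the size of the facet coefficients can encode the halting problem. An extension of the theory of [6] to multiple implying sets therefore cannot include an effective criterion for polynomial rank that covers all chains. This holds already for one relation matrix with two rows.

Several questions remain open. For a single matrix, we separate polynomial from exponential height, but we do not know whether bounded height is decidable. Theorem 11 concerns bounded height and leaves bounded rank open, because the covering form of a $\{0,\pm1\}$ inequality can have a large right-hand side. Finally, our matrices are artificial. Structured classes, such as the monotone delay relations of railway timetabling, may still admit a complete classification.
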